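# How Far Can the State Space of the Dirichlet Process Inventory Model Be Reduced?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larson, Olson and Sharma asked whether the state space reductions of parametric Bayesian inventory theory have a counterpart under a Dirichlet process prior. We answer this question for exactly optimal policies when there is no fixed order cost and demand takes values in $\{0,\dots,m\}$. The optimal order can be computed from $e^{O(\sqrt m)}$ belief states per period, and for some priors the firm must distinguish $e^{\Omega(\sqrt m)}$ states before placing its first order. With prior masses written in binary and the horizon in unary, deciding whether to order is PSPACE-complete. Under the exponential time hypothesis it requires time $e^{\Omega(\sqrt m)}$. These lower bounds use finely tuned priors of very large mass and do not concern approximate policies. We also show that, with an infinite horizon, the optimal and myopic stock levels are separated by less than the weight of one observation.

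## I. INTRODUCTION

Bayesian inventory theory, which goes back to Scarf [1959], makes the firm's beliefs about demand a state variable of its dynamic program. For several parametric families this variable can be eliminated. Scarf [1960] and Azoury [1985] show that the optimal stock level is then a scale factor, computed from the data, times an entry in a table prepared once by solving a one-dimensional problem.

Larson, Olson and Sharma [2001] replace the parametric prior by a Dirichlet process. They show that history-dependent $(s,S)$ rules are optimal and study their limiting behavior. In closing they ask whether reductions like those of Scarf and Azoury exist for nonparametric models, and they allow that this may be impossible. Here we determine how much reduction their model admits. Demand is fully observed, costs are linear and stationary, and there is no fixed order cost. If the demand distribution were known, the infinite horizon problem would be solved by a single fractile.

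Earlier hardness results have other sources of difficulty. The closest is that of Halman, Klabjan, Mostagir, Orlin and Simchi-Levi [2009], who prove #P-hardness for single-item inventory control with known, independent, time-varying demands. Their result needs exponentially large demand values, since ordinary dynamic programming is polynomial in the horizon and the largest demand. PSPACE-hardness is known for partially observed Markov decision processes (Papadimitriou and Tsitsiklis [1987]), stochastic programs with decision-dependent distributions (Dyer and Stougie [2006]), and compound options (Braverman and Pasricha [2014]). Liu [2026] studies the hardness of exact Bayesian choice when signals are generated by a circuit. In the present model the firm cannot influence what it learns, and updating consists of adding one to a count. A reduction can choose only the prior, the initial stock and the horizon.

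Section II describes the model. Section III shows what can be simplified. With an infinite horizon, the optimal stock level is within one observation of the myopic level. When demand is an integer no larger than $m$, the relevant beliefs are indexed by integer partitions, and there are at most $\exp(\pi\sqrt{2m/3})$ of them in each period.

Section IV contains the main results, which show that the order $\sqrt m$ of this exponent cannot be improved for exactly optimal policies. The lower bound is unconditional for the number of states, and it holds for running time under the exponential time hypothesis. The ordering decision is also PSPACE-complete. Unless PSPACE has polynomial-size circuits, no amount of advance computation produces a small table from which optimal orders can be recovered quickly. Section V discusses the scope of these results, and the Appendix contains the proofs.

## II. THE DIRICHLET PROCESS AND THE INVENTORY MODEL

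Demand lies in a compact subset of $\mathbb R_+$. Beliefs about its distribution are given by a Dirichlet process whose parameter is a finite non-null measure $\alpha$, which we call the prior. Let $\theta$ be the total mass of $\alpha$, let $F_\alpha(z)=\alpha([0,z])/\theta$, and let $\delta_\omega$ be the unit mass at $\omega$.

**Fact 1** (Ferguson [1973]). *The next demand has distribution $F_\alpha$. After demand $\omega$ is observed, beliefs are a Dirichlet process with parameter $\alpha+\delta_\omega$.*

For a demand history $\gamma=(d_1,\dots,d_t)$, write $\alpha_\gamma=\alpha+\sum_u\delta_{d_u}$. Let $n_d(\gamma)$ count the occurrences of $d$ in $\gamma$, and let $\gamma d$ denote $\gamma$ followed by $d$.

Orders arrive at once and shortages are backlogged. The unit holding, shortage and purchase costs are $h$, $p$ and $c$, and the discount factor is $\beta$. Throughout, these are arbitrary fixed rational numbers with
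$$h>0,\qquad 0\le c<p,\qquad 0<\beta<1,$$
and the fixed order cost is $K=0$. With $T$ periods remaining and stock $x$, the minimal expected cost satisfies $V_0=0$ and
$$V_T(x,\alpha)=-cx+\min_{z\ge x}G_T(z,\alpha),$$
$$G_T(z,\alpha)=cz+\int\big[h(z-\omega)^++p(\omega-z)^++\beta V_{T-1}(z-\omega,\alpha+\delta_\omega)\big]\,dF_\alpha(\omega).$$
The infinite horizon value is $V_\infty=\lim_T V_T$, and it satisfies the same equations (Larson, Olson and Sharma [2001]).

Let $S_T(\alpha)$ be the smallest minimizer of $G_T(\cdot,\alpha)$. The optimal firm orders up to $S_T(\alpha)$ whenever its stock is lower. The *myopic level* is the smallest $z$ with $F_\alpha(z)\ge q$, where
$$q=\frac{p-(1-\beta)c}{h+p}\in(0,1).$$

## III. REDUCTION OF THE STATE SPACE

The analysis is carried out in terms of marginal costs. Let $g_T(z,\alpha)$ denote the right derivative of $G_T(z,\alpha)$ in $z$.

**LEMMA 3.1.** *The function $G_T(\cdot,\alpha)$ is convex, $g_T$ is uniformly bounded, and $g_T(z,\alpha)<0$ for $z<0$. We have $g_1(z,\alpha)=(h+p)(F_\alpha(z)-q)+\beta c$, and for $T=2,3,\dots,\infty$,*
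$$g_T(z,\alpha)=(h+p)\big(F_\alpha(z)-q\big)+\beta\int g_{T-1}(z-\omega,\alpha+\delta_\omega)^+\,dF_\alpha(\omega).\tag{3.1}$$
*A firm with stock $x$ orders if and only if $g_T(x,\alpha)<0$.*

This lemma is standard. Equation (3.1) describes a stopping problem for the marginal unit, in the spirit of the single-unit decomposition of Muharremoglu and Tsitsiklis [2008].

Lovejoy [1992] and Lu, Song and Regan [2006] compare myopic and optimal policies for general demand processes. The first inequality below is the familiar statement that the myopic level is an upper bound. The second uses the Dirichlet updating rule.

**THEOREM 3.2.** *Suppose that $T=\infty$ or $c=0$, and let $S=S_T(\alpha)$. Then*
$$\alpha([0,S))\le q\theta\qquad\text{and}\qquad\alpha([0,S])\ge q(\theta-1).$$
*The constant $1$ cannot be replaced by a smaller one that is valid for all priors and discount factors.*

The open interval between the optimal and myopic levels therefore has $\alpha$-mass at most $q<1$. In particular, it contains no past observation.

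To study the exact location of $S$, define the following problem.

**Definition.** An instance of ORDER consists of a prior $\alpha$ on $\{0,\dots,m\}$, given as a list of $m+1$ nonnegative rational masses in binary, a stock $x\in\{0,\dots,m\}$, and a horizon $T$ in unary. We also allow $T=\infty$ when $\alpha(\{0\})=0$. The question is whether $x<S_T(\alpha)$.

Call a history *quiet* if the optimal firm, starting from $x$, orders nothing after any prefix of it. The prefixes include the empty history and the history itself.

**THEOREM 3.3.** *In any instance of ORDER, the quiet histories of a given length produce at most $\exp(\pi\sqrt{2m/3})$ different posteriors. ORDER can be solved in time $\exp(\pi\sqrt{2m/3})$ times a polynomial in the input length. It can also be solved in polynomial space.*

The unreduced dynamic program has $\binom{t+m}{m}$ belief states at date $t$. The saving arises because the marginal unit ceases to matter once it is sold, and until then the positive demands form a partition of an integer no larger than $m$.

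## IV. LOWER BOUNDS

We show that a suitable prior makes the firm solve an arbitrary stopping problem of the following kind. Independent fair bits $\xi_1,\dots,\xi_N$ are revealed in turn, where $N\ge1$. After seeing $j$ bits, $0\le j\le N$, a player may stop and collect
$$Y_j(\xi)=\lambda_{j0}+\sum_{i=1}^j\lambda_{ji}\xi_i,$$
where the coefficients are rational. A player who never stops receives zero. The value of continuing is given by $C_N=0$ and
$$C_j(\xi)=\tfrac12\sum_{b\in\{0,1\}}\max\{Y_{j+1}(\xi,b),\,C_{j+1}(\xi,b)\}.$$
Note that $C_j\ge0$. Let $W_j=C_j-Y_j$ be the advantage of continuing. We call this an *affine stopping problem*.

Each bit is represented by two consecutive demands. A history of length $2j$ is a *code* for $\xi\in\{0,1\}^j$ if, for each $i\le j$,
$$\{d_{2i-1},d_{2i}\}=\begin{cases}\{4i-2,\,4i-1\}&\text{if }\xi_i=0,\\ \{4i-3,\,4i\}&\text{if }\xi_i=1.\end{cases}$$
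Every such code has total demand $D_j=4j^2+j$. The bits therefore leave no trace in the inventory level, and are recorded only in the firm's beliefs.

**LEMMA 4.1.** *Given an affine stopping problem with $N$ bits, let $m=8N^2+10N+10$. One can compute in polynomial time a rational prior $\alpha$ on $\{1,\dots,m\}$, with positive mass at each of $1,\dots,4N$, such that the following hold for every horizon $m+1\le T\le\infty$.*

*(i) If $\gamma$ is a code for $\xi\in\{0,1\}^j$, where $0\le j\le N$ and $W_j(\xi)\neq0$, then $g_{T-2j}(m-1-D_j,\alpha_\gamma)$ has the same sign as $W_j(\xi)$.*

*(ii) If $\gamma$ is a prefix of a code of length $2N$, and has odd length $t$ and total demand $D$, then $g_{T-t}(m-1-D,\alpha_\gamma)>0$.*

Ordering thus plays the part of stopping. The prior is chosen so that a firm starting with $m-1$ units is almost indifferent about ordering whenever $2j$ demands have added up to $D_j$. The near tie is broken by the slightly increased chance that each past demand will recur. This effect is almost linear in the counts $n_d$, and its coefficients can be set through the prior. The main obstacle is that many histories other than codes reach the same stock at the same date. A convex term in the coefficients ensures that these histories do not trigger a first order there, so their contribution can be computed and cancelled.

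Our first application needs no complexity assumption. Fix a prior, an initial stock and a horizon. A *summary* is a function $\sigma$ of the demand history with two properties. First, $\sigma(\gamma d)$ is determined by the date, $\sigma(\gamma)$ and $d$. Second, the optimal order after $\gamma$ is determined by the date, the current stock and $\sigma(\gamma)$. The posterior is one example.

**THEOREM 4.2.** *For every $k\ge1$ and $m=32k^2+20k+10$, there is a prior on $\{1,\dots,m\}$ with the following property. For initial stock $m-1$ and any horizon $m+1\le T\le\infty$, every summary takes at least $2^k$ values on the quiet histories of length $2k$.*

Together with Theorem 3.3, this shows that the worst-case number of states needed per period before the first order is $e^{\Theta(\sqrt m)}$. A fixed number of sample moments takes only polynomially many values on these histories, so it cannot serve as a summary in general.

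A large state space need not preclude a quick formula for the optimal order. The next two results address this possibility.

**THEOREM 4.3.** *ORDER is PSPACE-complete, both for finite horizons and for $T=\infty$.*

*Moreover, let $\mathcal L$ be any language in PSPACE. For each $k$ one can compute, in time polynomial in $k$, an integer $m$ and a single prior on $\{1,\dots,m\}$ with the following property. Take initial stock $m-1$ and any horizon $m+1\le T\le\infty$. Along a code for any $\zeta\in\{0,1\}^k$, the optimal firm orders nothing before the code ends, and it orders at the end if and only if $\zeta\notin\mathcal L$.*

The second statement bears directly on reductions of the Scarf–Azoury type. Suppose that for each prior and finite horizon there were a table of polynomial size, however costly to prepare, from which one polynomial-time procedure could recover the optimal order after any history. Then every language in PSPACE would have polynomial-size circuits.

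The exponential time hypothesis asserts that, for some $s>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{sv})$.

**THEOREM 4.4.** *Under the exponential time hypothesis, there is a constant $s_0>0$ such that no algorithm solves ORDER in time $2^{s_0\sqrt m}$ times a polynomial in the input length. This holds both for finite horizons and for $T=\infty$.*

Under this hypothesis, the running time in Theorem 3.3 is optimal up to the constant in the exponent.

## V. CONCLUDING REMARKS

With a known demand distribution, the recursion (3.1) involves only $m+1$ states per period. Dirichlet learning raises the worst-case requirement to $e^{\Theta(\sqrt m)}$ and takes the ordering decision from polynomial time to PSPACE-complete. Since $K=0$ is a special case of the model of Larson, Olson and Sharma, the lower bounds apply to any exact method for their general model. Our upper bounds are proved only for $K=0$.

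The hard priors have exponentially large total mass, their masses are specified to many digits, and the cost of a wrong decision at the end of a code is exponentially small. Our results are therefore compatible with the guarantees of Levi, Pál, Roundy and Shmoys [2007] for approximate inventory control and of Chen and Goldberg [2026] for stopping at fixed accuracy. It remains open whether exact ordering is hard for a uniform prior updated by a sample of polynomial size, and what the correct exponent is when $K>0$.

## VI. APPENDIX: PROOFS

**Proof of Lemma 3.1.** If $G_{T-1}(\cdot,\alpha)$ is convex and has a minimizer, then $V_{T-1}(\cdot,\alpha)$ is convex with right derivative $-c+g_{T-1}^+$. Differentiating the definition of $G_T$ gives (3.1), and the formula for $g_1$ is immediate.

By induction, $G_T$ is convex and $-p\le g_T\le(h+c)/(1-\beta)$. Also $g_T\le c-p<0$ for $z<0$, and $g_T\ge h$ above the largest possible demand, so a minimizer exists. Convexity and these slope bounds pass to the limit $G_\infty$, and the same differentiation gives (3.1) for $T=\infty$. Finally, convexity implies that $x<S_T(\alpha)$ exactly when $g_T(x,\alpha)<0$. //

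**Proof of Theorem 3.2.** When $c=0$, equation (3.1) also holds for $T=1$ if we put $g_0=0$. For $z<S$ we have $g_T(z,\alpha)<0$ and hence $F_\alpha(z)<q$. This proves the first inequality.

For a state $(z,\alpha)$ let $u=\alpha([0,z])$ and $v=\theta-u$. When $v>1$, define
$$\varphi(u,v)=\frac{(1-q)u}{v-1}-q.$$
Direct calculation gives
$$\frac u\theta-q+\frac u\theta\varphi(u+1,v)=\varphi(u,v),\qquad \frac u\theta-q\le\varphi(u,v)^+.$$
Let $\Delta_T$ be the supremum of $\big(g_T/(h+p)-\varphi^+\big)^+$ over all states with $v>1$. It is finite by Lemma 3.1.

Demands $\omega>z$ contribute nothing to the integral in (3.1). A demand $\omega\le z$ leads to a state with $u'\le u+1$ and $v'\ge v$. Therefore
$$\frac{g_T(z,\alpha)}{h+p}\le\frac u\theta-q+\frac u\theta\varphi(u+1,v)^++\beta\Delta_{T-1}=\max\Big\{\frac u\theta-q,\ \varphi(u,v)\Big\}+\beta\Delta_{T-1}.$$
It follows that $\Delta_T\le\beta\Delta_{T-1}$. Hence $\Delta_\infty=0$, and all $\Delta_T$ vanish when $c=0$. If $u<q(\theta-1)$, then $v>1$ and both terms in the maximum are negative, so $g_T(z,\alpha)<0$. Since $g_T(S,\alpha)\ge0$, the second inequality follows.

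For sharpness, let $0\le s<1$, $c=0$ and $T=\infty$. Take $\alpha=u\delta_0+2\delta_1$ with $q<(1-q)u<q(2-s)$. Let $\pi_t$ be the probability that the first $t$ demands are zero. Then
$$\pi_t=\frac{u(u+1)}{(u+t)(u+t+1)},\qquad\sum_{t\ge1}\pi_t=u.$$
Iterating (3.1) with $g^+\ge g$ gives
$$\frac{g_\infty(0,\alpha)}{h+p}\ge\sum_{t\ge0}\beta^t(\pi_{t+1}-q\pi_t).$$
As $\beta\to1$ the right side tends to $(1-q)u-q>0$. Thus for $\beta$ near one, $S=0$ and $\alpha([0,S])=u<q(\theta-s)$. //

**Proof of Theorem 3.3.** Since $g_T<0$ at negative stocks, quiet histories have total demand at most $m$. For the same reason, only histories with total at most $m$ are needed to evaluate $g_T(x,\alpha)$ by (3.1).

At a given date, the posterior after such a history is determined by the multiset of its positive demands. We count these multisets by the classical generating function bound. For every $s>0$, the number of partitions of integers $0,\dots,m$ is at most
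$$e^{sm}\prod_{i\ge1}(1-e^{-si})^{-1}=\exp\Big(sm+\sum_{l\ge1}\frac1{l(e^{sl}-1)}\Big)\le\exp\Big(sm+\frac{\pi^2}{6s}\Big).$$
Optimizing over $s$ gives $\exp(\pi\sqrt{2m/3})$.

The recursion has depth at most $T$, and at most $m+1$ when $\alpha(\{0\})=0$. Its values are bounded. They have a common denominator formed from a bounded number of polynomial-length factors per date, so they have polynomial length. Tabulating the values gives the time bound, and evaluating them depth first gives the space bound. //

**Proof of Lemma 4.1.** Multiplying all payoffs by a positive number preserves the signs of the $W_j$. First make the coefficients integers, so that every $W_j(\xi)$ is a multiple of $2^{-N}$. Then divide by $\Lambda=\max\{1,\max_j\sum_i|\lambda_{ji}|\}$. We now have $\sum_i|\lambda_{ji}|\le1$ for each $j$, and every nonzero $W_j(\xi)$ has absolute value at least $\varepsilon=2^{-N}/\Lambda$.

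Set
$$M=4N,\qquad R=D_N+4N+4=4N^2+5N+4,\qquad z=2R+1=m-1,$$
$$\kappa=\frac1{4R},\qquad\rho=\frac{\beta q}{R^{10}},\qquad a=\Big\lceil\frac4{\varepsilon\rho^{2N+2}}\Big\rceil,\qquad\tau=\frac1a,\qquad\theta=\frac{aR^{10}}q,\qquad\rho_t=\frac{\beta a}{\theta+t+1}.$$
These numbers have polynomial length. We shall use $R\ge13$, $M<R<a$, $\tau\le\rho^2$, and $\rho/2\le\rho_t\le\rho$ for $0\le t\le R$. Throughout the proof, $t$ and $D$ denote the length and the total demand of the history $\gamma$.

*Step 1: The prior.* Let $B:\{0,\dots,R\}\to[-1,2N+2]$ be a nondecreasing function, to be chosen later. Define $\alpha$ by
$$\begin{aligned}
\alpha(\{d\})&=a&&(1\le d\le M),\\
\alpha(\{R+1\})&=q\theta-(1-q)B(R)-Ma,\\
\alpha(\{z-D\})&=(1-q)\big(B(D+1)-B(D)\big)&&(0\le D<R),\\
\alpha(\{m\})&=(1-q)\big(\theta+B(0)\big),
\end{aligned}$$
with no mass elsewhere. These masses are nonnegative and sum to $\theta$, and
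$$\alpha([0,z-D])=q\theta-(1-q)B(D)\qquad(0\le D\le R).\tag{A.1}$$

Consider the recursion for $g_T(z,\alpha)$. All demands are at least one, so while $D\le z$ we have $T-t\ge2$ and (3.1) applies.

The marginal cost is negative once $D>R$. For $D>z$ this follows from Lemma 3.1. For $R<D\le z$ we have $\alpha_\gamma([0,z-D])\le Ma+z<q\theta$, and the claim follows from (3.1) by downward induction on $D$.

We may therefore restrict attention to histories with $D\le R$, whose demands all lie in $\{1,\dots,M\}$. For these, (A.1) gives
$$F_{\alpha_\gamma}(z-D)-q=\frac{(1-q)(t-B(D))}{\theta+t}.$$
Put
$$U(\gamma)=\frac{(\theta+t)\,g_{T-t}(z-D,\alpha_\gamma)}{(h+p)(1-q)}.$$
Then (3.1) becomes
$$U(\gamma)=t-B(D)+\rho_t\sum_{1\le d\le\min(M,R-D)}\big(1+\tau n_d(\gamma)\big)\,U(\gamma d)^+.\tag{A.2}$$
This recursion does not involve $T$. Its weights sum to at most $\rho(M+\tau R)\le\rho R$, and $|t-B(D)|\le R+1$. Downward induction on $D$ gives $|U|\le2R$, so
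$$0\le U(\gamma)-\big(t-B(D)\big)\le2\rho R^2<\tfrac12.\tag{A.3}$$

*Step 2: The form of $B$.* Call $\{4i-3,\dots,4i\}$ *block $i$*. For $0\le j\le N$ and $d\ge1$, let
$$\psi_j(d)=\kappa\sum_{i=1}^{j+1}(8i+1-2d)^+.$$
This function is affine on each block and vanishes for $d>4j+4$. On $\{1,\dots,4j+4\}$ it falls by at least $2\kappa$ at each step and ends at $\kappa$. It is at most $\kappa(j+1)(4j+9)\le\frac12$. Define
$$B^0(D)=\begin{cases}2j&\text{if }D=D_j,\\ 2j+1-\psi_j(d)&\text{if }D=D_j+d,\ 1\le d\le4j+4,\\ 2j+\frac32&\text{if }D_j+4j+4<D<D_{j+1},\ j<N.\end{cases}$$

We take $B=B^0+e$, where $|e|\le\kappa/2$ and $e$ vanishes except at the points $D_j+4i$ with $0\le i\le j\le N$. The function $B^0$ increases by at least $2\kappa$ at every step, so $B$ is increasing. Its values lie in $[-1,2N+2]$.

Define ceilings $H_{2j}=D_j$ and $H_{2j+1}=D_j+4j+4$ for $0\le j\le N$, and $H_t=R$ for $t>2N+1$. Call the pairs $(t,D)=(2j,D_j)$ *checkpoints*. The definition of $B$ shows that $t-B(D)\le-\frac12$ if $H_t<D\le R$. It also shows that $t-B(D)\ge\kappa$ if $D\le H_t$ and $(t,D)$ is not a checkpoint. By (A.3),
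$$\begin{aligned}&U(\gamma)<0\quad\text{if }H_t<D\le R,\\ &U(\gamma)>0\quad\text{if }D\le H_t\text{ and }(t,D)\text{ is not a checkpoint}.\end{aligned}\tag{A.4}$$
The sum in (A.2) may thus be restricted to
$$A(t,D)=\{d:1\le d\le M,\ D+d\le H_{t+1}\}.$$
Call a history *admissible* if each of its prefixes has total at most the corresponding ceiling. Codes of length at most $2N$ are admissible.

*Step 3: A linear recursion.* On admissible histories, define $P$ by dropping the positive parts:
$$P(\gamma)=t-B(D)+\rho_t\sum_{d\in A(t,D)}\big(1+\tau n_d(\gamma)\big)P(\gamma d).\tag{A.5}$$
We approximate $P$ by
$$\tilde P(\gamma)=f(t,D)+\tau\sum_{d=1}^Mw_d(t,D)\,n_d(\gamma).$$
The coefficients are defined for $0\le t\le D\le H_t$ by downward recursion on $D$. With $A=A(t,D)$,
$$\begin{aligned}
f(t,D)&=t-B(D)+\rho_t\sum_{l\in A}\big[f(t+1,D+l)+\tau w_l(t+1,D+l)\big],\\
w_d(t,D)&=\rho_t\Big[\mathbf 1_{\{d\in A\}}f(t+1,D+d)+\sum_{l\in A}w_d(t+1,D+l)\Big].
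\end{aligned}\tag{A.6}$$
Induction gives
$$|f|\le2R,\qquad|w_d|\le4\rho R,\qquad\big|f(t,D)-(t-B(D))\big|\le3\rho R^2.\tag{A.7}$$

Substituting $\tilde P$ into the right side of (A.5) yields $\tilde P(\gamma)$ plus the remainder
$$\tau^2\rho_t\sum_{d\in A}n_d(\gamma)\sum_{l=1}^M w_l(t+1,D+d)\,n_l(\gamma d).$$
The remainder is at most $4\tau^2\rho^2R^3\le\tau^2/2$ in absolute value. The weights in (A.5) sum to at most $\frac12$, so induction gives
$$|P(\gamma)-\tilde P(\gamma)|\le\tau^2.\tag{A.8}$$

*Step 4: The choice of $e$.* Write $w^j_d=w_d(2j,D_j)$. By (A.6) and (A.7),
$$\begin{aligned}f(2j,D_j)&=-e(D_j)+r_{j0},\\ w_d^j/\rho_{2j}&=\psi_j(d)-\mathbf 1_{\{d\le4j+4\}}\,e(D_j+d)+r_{jd}\qquad(1\le d\le M),\end{aligned}\tag{A.9}$$
where each $r_{jd}$, $0\le d\le M$, is an affine function of $e$ satisfying $|r_{jd}|\le7\rho R^2$ whenever $|e|\le\kappa/2$.

Define scale factors by $\eta_N=\tau\rho^2$ and $\eta_j=4\rho_{2j}\rho_{2j+1}\eta_{j+1}$. They satisfy $\tau\rho^{2N+2}\le\eta_j\le\tau\rho^2$. We shall choose $e$ so that
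$$\tilde P(\gamma)=-\eta_jY_j(\xi)\quad\text{whenever $\gamma$ is a code for $\xi\in\{0,1\}^j$, }\ j\le N.\tag{A.10}$$
For such a code,
$$\tilde P(\gamma)=f(2j,D_j)+\tau\sum_{i=1}^j\big(w^j_{4i-2}+w^j_{4i-1}\big)+\tau\sum_{i=1}^j\xi_i\big(w^j_{4i-3}-w^j_{4i-2}-w^j_{4i-1}+w^j_{4i}\big).$$
Because $\psi_j$ is affine on each block, it cancels from the last sum. Thus (A.10) holds if, for $0\le j\le N$ and $1\le i\le j$,
$$\begin{aligned}
e(D_j)&=\eta_j\lambda_{j0}+r_{j0}+\tau\sum_{l=1}^j\big(w^j_{4l-2}+w^j_{4l-1}\big),\\
e(D_j+4i)&=\frac{\eta_j\lambda_{ji}}{\tau\rho_{2j}}+r_{j,4i-3}-r_{j,4i-2}-r_{j,4i-1}+r_{j,4i}.
\end{aligned}$$

This system has the form $e=\Phi(e)$, with $\Phi$ affine. On the cube $\|e\|_\infty\le\kappa/2$ we have
$$\|\Phi(e)\|_\infty\le2\rho+28\rho R^2\le29\rho R^2\le\kappa/4.$$
The linear part of $\Phi$ is $e\mapsto\frac12(\Phi(e)-\Phi(-e))$, so its norm is at most $\frac12$. Hence $\Phi$ has a unique fixed point, which lies in the cube and satisfies $\|e\|_\infty\le29\rho R^2$. Fix this $e$. Then (A.10) holds, and (A.9) gives
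$$\big|w_d^j/\rho_{2j}-\psi_j(d)\big|\le36\rho R^2.\tag{A.11}$$

The construction takes polynomial time. The table (A.6) has polynomially many entries, each affine in $e$, and the recursion has depth at most $R+1$. Their coefficients have polynomial length, with a common denominator equal to $4Ra^{R+1}$ times the product of the denominators of $\rho_0,\dots,\rho_R$. The fixed point is then found by solving a nonsingular rational linear system.

*Step 5: Other histories that reach a checkpoint.* Let $\gamma=(d_1,\dots,d_{2j})$ be admissible with total $D_j$, and suppose that it is not a code. We claim that $P(\gamma)>0$. The argument is a case of Karamata's majorization inequality.

For $1\le i\le j+1$ and $i'=\min(i,j)$, admissibility gives
$$\sum_{u=1}^{2j}(8i+1-2d_u)^+\ \ge\ \sum_{u=1}^{2i'}(8i+1-2d_u)\ \ge\ 2i'(8i+1)-2D_{i'}.$$
A code gives equality throughout for every $i$. Conversely, equality throughout for a given $i\le j$ forces the first $2i$ demands to be at most $4i$ and to sum to $D_i$, and it forces all later demands to exceed $4i$. If this holds for all $i\le j$, then $d_{2i-1}$ and $d_{2i}$ lie in block $i$ and sum to $8i-3$, so the history is a code.

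Since $\gamma$ is not a code, one of these integer inequalities is strict. Summing over $i$, we obtain, for any code $\gamma^*$ of length $2j$,
$$\sum_d\psi_j(d)\big(n_d(\gamma)-n_d(\gamma^*)\big)\ge\kappa.$$
By (A.11) and $4j<R$,
$$\tilde P(\gamma)-\tilde P(\gamma^*)\ge\tau\rho_{2j}\big(\kappa-36\rho R^3\big)\ge\tau\rho\kappa/4.$$
By (A.10), $\tilde P(\gamma^*)\ge-\tau\rho^2$. Together with (A.8), this gives
$$P(\gamma)\ge\tau\big(\rho\kappa/4-\rho^2-\tau\big)>0.$$

*Step 6: Comparison with the stopping problem.* Call an admissible history *stray* if it is not a prefix of a code of length $2N$. Admissible extensions of stray histories are stray. We claim that
$$U(\gamma)=P(\gamma)>0\quad\text{for every stray }\gamma.\tag{A.12}$$
Use downward induction on $D$. If (A.12) holds for the admissible extensions of $\gamma$, then (A.2), (A.4) and (A.5) give $U(\gamma)=P(\gamma)$. Positivity follows from Step 5 at a checkpoint and from (A.4) elsewhere.

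Let $E=U-P$, and let $\gamma$ be a code for $\xi\in\{0,1\}^j$. If $j=N$, all admissible extensions of $\gamma$ are stray, so $E(\gamma)=0$.

Suppose that $j<N$. The admissible one-step extensions that are not stray are the four histories $\gamma d$ with $d$ in block $j+1$. For each of them $n_d(\gamma)=0$, and $U(\gamma d)>0$ by (A.4). Each has in turn exactly one admissible one-step extension that is not stray, obtained by appending $d^*=8j+5-d$. Here too $n_{d^*}(\gamma d)=0$. Subtract (A.5) from (A.2) at both steps, and use (A.12) and the identity $U^+-P=\max\{E,-P\}$. The result is
$$E(\gamma)=\rho_{2j}\rho_{2j+1}\sum_{d\in\text{block }j+1}\max\{E(\gamma dd^*),\,-P(\gamma dd^*)\}.\tag{A.13}$$
Two of the four terms correspond to each value of the next bit. On the other hand, the definition of $\eta_j$ gives
$$\eta_jC_j(\xi)=2\rho_{2j}\rho_{2j+1}\sum_{b\in\{0,1\}}\max\{\eta_{j+1}C_{j+1}(\xi,b),\ \eta_{j+1}Y_{j+1}(\xi,b)\}.\tag{A.14}$$

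By (A.8) and (A.10), $|P+\eta_iY_i|\le\tau^2$ on codes of length $2i$. Since $4\rho^2\le1$, comparing (A.13) with (A.14) shows by backward induction on $j$ that $|E(\gamma)-\eta_jC_j(\xi)|\le\tau^2$. Consequently
$$|U(\gamma)-\eta_jW_j(\xi)|\le2\tau^2\le\tfrac12\varepsilon\tau\rho^{2N+2}\le\tfrac12\varepsilon\eta_j.$$
This proves (i). Part (ii) is contained in (A.4). //

**Proof of Theorem 4.2.** For $\xi\in\{0,1\}^k$ let $[\xi]=\sum_i2^{i-1}\xi_i$. Apply Lemma 4.1 with $N=2k$, with $Y_j=-1$ for $j<N$, and with
$$Y_N(\xi,\xi')=\tfrac12+[\xi]-[\xi'],\qquad\xi,\xi'\in\{0,1\}^k.$$
Then $W_j>0$ for $j<N$, and $W_N=-Y_N$. Along a code for $(\xi,\xi')$ the firm orders nothing before the end, and it orders at the end exactly when $[\xi]\ge[\xi']$.

Choose one code for each $\xi\in\{0,1\}^k$. These $2^k$ histories are quiet and have length $2k$. We separate them by the Myhill–Nerode argument. Given $[\xi]>[\tilde\xi]$, append to both codes the same $2k$ demands, representing $\xi'=\xi$. The two resulting histories have the same date and stock, but the firm orders after the first and not after the second. A summary must therefore take different values on the codes for $\xi$ and $\tilde\xi$. //

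The next proof uses the characterization of PSPACE by alternating quantifiers.

**Fact 2** (Chandra, Kozen and Stockmeyer [1981]). *For every language $\mathcal L$ in PSPACE one can construct, in time polynomial in $k$, quantifiers $Q_1,\dots,Q_r$ with $r\geq1$ and a Boolean circuit $\phi$ such that $\zeta\in\{0,1\}^k$ belongs to $\mathcal L$ if and only if $Q_1x_1\cdots Q_rx_r\,\phi(\zeta,x)$ is true.*

**Proof of Theorem 4.3.** We construct an affine stopping problem in which $W_j>0$ for $j<k$, while $W_k(\zeta)$ is positive for $\zeta\in\mathcal L$ and negative otherwise. That nested options can express PSPACE computations is due to Braverman and Pasricha [2014]. We need affine payoffs, so we give a direct construction, using Tseitin's device of assigning a variable to each gate.

The first $k$ bits are $\zeta$. They are followed by $r$ rounds, with round $i$ consisting of three bits $y_i^0,y_i^1,x_i$ in that order. Let $\mathrm{val}(x_1,\dots,x_i)$ be the truth value of the quantified formula with $\zeta$ and $x_1,\dots,x_i$ fixed. We regard $y_i^b$ as a guess of $\mathrm{val}(x_1,\dots,x_{i-1},b)$.

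Put $s_0=1$ and $s_i=y_i^{x_i}$. Round $i$ is *consistent* if $s_{i-1}=y_i^0\vee y_i^1$ when $Q_i=\exists$, or if $s_{i-1}=y_i^0\wedge y_i^1$ when $Q_i=\forall$. Let $I_i$ be the indicator that rounds $1,\dots,i$ are consistent and $s_i=\mathrm{val}(x_1,\dots,x_i)$. Thus $I_0$ indicates that $\zeta\in\mathcal L$. The indicator $I_r$ is computed from the first $k+3r$ bits by a circuit with polynomially many gates, say $\ell$, each having at most two inputs.

The next $\ell$ bits are guesses of the values of these gates. Let $\mathcal E$ be the event that the guess for the output gate is $1$, or that some guess violates its gate's rule when the input gates are given their guessed values. Exactly one assignment of guesses violates no rule. Given the first $k+3r$ bits, $\mathcal E$ therefore has probability
$$1-2^{-\ell}+2^{-\ell}I_r.$$

The event $\mathcal E$ is a disjunction of at most $4\ell+1$ conjunctions of literals. Add one final stage for each conjunction. The new bit at that stage is ignored, and the payoff is one minus the number of false literals in the conjunction. This payoff is affine. It equals $1$ when the conjunction holds and is at most $0$ otherwise. Hence $C_{k+3r+\ell}=\mathbf 1_{\mathcal E}$.

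To specify the remaining payoffs, define
$$b_r=1-2^{-\ell},\qquad\mu_r=2^{-\ell},\qquad b_{i-1}=b_i+\mu_i/2,\qquad\mu_{i-1}=\mu_i/8.$$
Set $Y_j=-1$ for $j<k$, set $Y_k=b_0+\mu_0/2$, and set $Y_{k+3i-1}=b_i+\mu_i/2$ for $1\le i\le r$. All payoffs not yet specified are zero. Zero payoffs have no effect on values, since $C_j\ge0$. We claim that
$$C_{k+3i}=b_i+\mu_iI_i\qquad(0\le i\le r).$$

For $i=r$ this is the probability computed above. Suppose that it holds for some $i\ge1$, and consider the stage at which $y_i^0$ and $y_i^1$ have just been revealed. Continuing is worth $b_i+\mu_i$ if rounds $1,\dots,i$ are consistent and both guesses are correct. Otherwise it is worth at most the stopping payoff $b_i+\mu_i/2$. Both guesses are correct with probability $\frac14$. In that case round $i$ is consistent exactly when $s_{i-1}=\mathrm{val}(x_1,\dots,x_{i-1})$. Averaging over the two guesses gives
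$$C_{k+3i-3}=b_i+\mu_i/2+(\mu_i/8)I_{i-1},$$
which proves the claim.

It follows that $W_k(\zeta)=\mu_0(I_0-\frac12)$, and $W_j\ge1$ for $j<k$. Lemma 4.1 now gives the second statement of the theorem.

For the first statement, let $\gamma$ be a code for $\zeta$. Map $\zeta$ to the instance with prior $\alpha_\gamma$, stock $m-1-D_k$, and horizon $m+1-2k$ or $\infty$. This reduces the complement of $\mathcal L$ to ORDER in polynomial time. Since PSPACE is closed under complements, ORDER is PSPACE-hard. It belongs to PSPACE by Theorem 3.3. //

**Fact 3** (Impagliazzo, Paturi and Zane [2001]). *Under the exponential time hypothesis, there is an $s_1>0$ such that 3-SAT with $v$ variables and $\ell$ clauses cannot be decided in time $2^{s_1(v+\ell)}$ times a polynomial.*

**Proof of Theorem 4.4.** Given such a formula, let $N=v+\ell$, and let the first $v$ bits be the variables. Put $Y_0=1-2^{-v-1}$ and $Y_j=0$ for $1\le j\le v$. Let $Y_{v+i}$ be one minus the number of true literals in clause $i$.

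Then $C_0$ is the probability that some clause is false. It equals $1$ if the formula is unsatisfiable and is at most $1-2^{-v}$ otherwise. Hence $W_0$ is negative if the formula is satisfiable and positive if it is not.

Lemma 4.1 produces, in polynomial time, an instance of ORDER with stock $m-1$ and horizon $m+1$ or $\infty$ in which the firm orders exactly when the formula is satisfiable. Since $m\le28N^2$, we have $\sqrt m<6(v+\ell)$. By Fact 3, the theorem holds with $s_0=s_1/6$. //
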